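# A SHORT PROOF OF ROCKAFELLAR'S THEOREM ON INTERIOR TANGENT VECTORS TO CLOSED SETS IN Rⁿ

Claude

*Autonomous unpublished manuscript*

*Key words:* Clarke tangent cone, hypertangent vectors, epi-Lipschitzian sets.

## 1. INTRODUCTION

Let $C$ be a closed subset of $R^n$, and let $x\in C$. A vector $y$ belongs to Clarke's *tangent cone* $T_C(x)$ (cf. [1, 2]) when it has the following property:

$$\text{for all } t_k\downarrow 0 \text{ and } x_k\to x \text{ with } x_k\in C, \text{ there are } y_k\to y \text{ with } x_k+t_ky_k\in C. \tag{1.1}$$

Thus a short step from a point of $C$ near $x$ ends in $C$, provided that the direction $y$ may be slightly corrected. The main theorem of Rockafellar's paper [2, Theorem 2] says that the interior of $T_C(x)$ consists exactly of the vectors around which, uniformly, no correction is needed. Such vectors are now called hypertangent. The results of [2] on Lipschitzian boundaries, on bounded sets of generalized gradients, and on tangent cones to intersections are all deduced from this theorem.

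The proof in [2] has two stages. A preliminary theorem makes tangency uniform over compact subsets of $T_C(x)$. A small ball is then moved along a segment until it touches $C$ for the last time, and estimates at the point of contact show that a suitably tilted direction violates the uniformity. The same two stages appear in the recent work of Nguyen and Pham [3, Lemma 3.4 and Theorem 3.6] on tangent cones at infinity. The treatments in the books of Clarke [4, Section 2.5] and Rockafellar and Wets [5, Chapter 6] draw instead on a previously developed theory of normal vectors and their polarity with $T_C(x)$.

The purpose of this note is to prove the theorem directly from (1.1) (Theorem 1). The argument consists of halving a step length, extracting a convergent subsequence, and applying (1.1) to a single vector. It needs no uniformity theorem, no nearest or contact points, and no normal vectors, and it does not use the convexity of $T_C(x)$. For completeness, the consequence that $C$ is locally a Lipschitzian epigraph exactly when $\operatorname{int}T_C(x)\ne\emptyset$ [2, Theorem 3] is also derived (Theorem 2). Both statements are Rockafellar's; the contribution here is the proof of the first.

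## 2. INTERIOR TANGENT VECTORS

The closed unit ball is denoted by $B$.

**THEOREM 1** (Rockafellar). *Let $C\subset R^n$ be closed, and let $x\in C$. A vector $y$ lies in $\operatorname{int}T_C(x)$ if and only if, for some positive $\varepsilon,\delta,\lambda$,*

$$x'+ty'\in C\quad\text{for all } x'\in C\cap(x+\delta B),\ \ t\in[0,\lambda],\ \ y'\in y+\varepsilon B. \tag{2.1}$$

*Proof. Sufficiency.* Let $y'\in y+\varepsilon B$, and let $t_k,x_k$ be as in (1.1). By (2.1), $x_k+t_ky'\in C$ for all large $k$. Take $y_k=y'$ for these indices and $y_k=0$ for the finitely many others. This shows that $y+\varepsilon B\subset T_C(x)$.

*Necessity.* Choose $\varepsilon>0$ with $y+2\varepsilon B\subset T_C(x)$, and put $D=y+\varepsilon B$. Suppose that (2.1) fails with this $\varepsilon$ and $\delta=\lambda=1/k$, for every $k$. Then there are points $z_k\to x$ and numbers $t_k\in(0,1/k]$ such that

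$$z_k\in C+t_kD,\qquad z_k\notin C.$$

Since $C$ is closed and $D$ is bounded, each $z_k$ lies outside $C+sD$ for all sufficiently small $s>0$. Let $s_k$ be the first of the numbers $s=t_k/2,\ t_k/4,\ldots$ for which $z_k\notin C+sD$. Then

$$z_k\in C+2s_kD,\qquad z_k\notin C+s_kD. \tag{2.2}$$

Write $z_k=c_k+2s_kv_k$ with $c_k\in C$ and $v_k\in D$. Since $s_k\to0$, one has $c_k\to x$. Passing to a subsequence, assume that $s_k\downarrow0$ and $v_k\to v\in D$.

The vector $2v-y$ lies in $y+2\varepsilon B$, hence in $T_C(x)$. By (1.1) there are $w_k\to 2v-y$ with $c_k+s_kw_k\in C$. Then $2v_k-w_k\to y$, so that $2v_k-w_k\in D$ for large $k$. For such $k$,

$$z_k=(c_k+s_kw_k)+s_k(2v_k-w_k)\in C+s_kD,$$

which contradicts (2.2). ∎

*Remark 1.* In words, a step of duration $2s_k$ from $C$ to $z_k$ is replaced by two steps of duration $s_k$. The first takes up almost all the deviation from the direction $y$ and still ends in $C$. The second therefore reaches $z_k$ from $C$ in half the time, in a direction close to $y$.

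The ingredients have precedents. Using the room around $y$ in $T_C(x)$ to absorb an error is the idea behind the tilted direction in [2]. Choosing a point of $C$ that is nearly extremal with respect to a cone over a ball is in the spirit of the drop theorem of Daneš [6]. Absorbing a bounded set by repeated reduction of scale is familiar from the open mapping theorem and from Rådström's cancellation lemma [7]. I do not know of an earlier proof of Theorem 1 by way of (2.2).

*Remark 2.* Finite dimensionality was used only to make $v_k$ converge. It cannot simply be dropped [2, Counterexample 1], but Borwein and Strojwas [8] introduced a substitute. A closed set $C$ in a normed space is *compactly epi-Lipschitzian* at $x\in C$ if there are $\gamma>0$ and a compact set $H$ with

$$[C\cap(x+\gamma B)]+tB\subset C+tH\quad\text{for all } t\in[0,\gamma]. \tag{2.3}$$

They extended Rockafellar's characterization to such sets in Banach spaces [9]. (I rely for this on the account in [10, Section 3], and have not compared their proof with the one above.)

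The present argument gives the conclusion of Theorem 1 under (2.3) in any normed space. Choose $\varepsilon$ so that $y+2\varepsilon H\subset T_C(x)$, keep $D=y+\varepsilon B$, and obtain $z_k,s_k,c_k,v_k$ as before. For large $k$, (2.3) gives

$$z_k-2s_ky\in c_k+2s_k\varepsilon B\subset C+2s_k\varepsilon H.$$

Hence the representation $z_k=c_k+2s_kv_k$ can be chosen anew, with $c_k\in C$ and $v_k$ in the compact set $y+\varepsilon H$. Again $c_k\to x$. Along a subsequence $s_k\downarrow 0$ and $v_k\to v$, where $2v-y\in y+2\varepsilon H\subset T_C(x)$. Applying (1.1) to $2v-y$ yields the same contradiction.

**COROLLARY** [2, Corollary 1]. *A point $x$ of a closed set $C\subset R^n$ is interior to $C$ if and only if $T_C(x)=R^n$.*

*Proof.* If $T_C(x)=R^n$, then (2.1) with $y=0$ gives $x+\lambda\varepsilon B\subset C$. The converse is immediate from (1.1). ∎

## 3. LIPSCHITZIAN BOUNDARIES

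Following [2], call $C$ *epi-Lipschitzian* at $x$ if, in suitable linear coordinates $(\xi,\alpha)\in R^{n-1}\times R$, it coincides near $x$ with

$$\operatorname{epi}\varphi=\{(\xi,\alpha)\mid\alpha\ge\varphi(\xi)\},$$

where $\varphi$ is finite and Lipschitzian near the $R^{n-1}$-component of $x$. The boundary of $C$ then coincides near $x$ with the graph of $\varphi$.

**THEOREM 2** (Rockafellar). *Let $C\subset R^n$ be closed, and let $x\in C$. In order that $C$ be epi-Lipschitzian at $x$, it is necessary and sufficient that $\operatorname{int}T_C(x)\neq\emptyset$.*

*Proof.* Property (1.1) is preserved by nonsingular linear transformations, so coordinates may be chosen freely.

*Necessity.* Let $L$ be a local Lipschitz constant for $\varphi$, and fix $(\eta,\beta)$ with $\beta>L|\eta|$. For $(\xi,\alpha)\in C$ near $x$ and small $t>0$,

$$\varphi(\xi+t\eta)\le\varphi(\xi)+tL|\eta|\le\alpha+t\beta,$$

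so that $(\xi,\alpha)+t(\eta,\beta)\in C$. Hence $T_C(x)$ contains the nonempty open set $\{(\eta,\beta)\mid\beta>L|\eta|\}$.

*Sufficiency.* Take a nonzero $y\in\operatorname{int}T_C(x)$ and coordinates in which $y=(0,1)$. Apply Theorem 1 in these coordinates to get $\varepsilon,\delta,\lambda$, and put

$$U=x+\min\{\delta,\lambda/2\}B,\qquad K=\{(\eta,t)\mid|\eta|\le\varepsilon t\}.$$

If $c\in C\cap U$, $z\in U$ and $z-c=(\eta,t)\in K$, then $0\le t\le|z-c|\le\lambda$ and $z-c\in t(y+\varepsilon B)$. Thus $z\in C$ by (2.1). Since also $0\in K$, it follows that

$$C\cap U=[(C\cap U)+K]\cap U. \tag{3.1}$$

Now define, by a formula of the kind used by McShane [11] to extend Lipschitzian functions,

$$\varphi(\xi)=\min\{\alpha'+\varepsilon^{-1}|\xi-\xi'|\ :\ (\xi',\alpha')\in C\cap U\}.$$

The minimum is attained, because $C\cap U$ is nonempty and compact. Therefore $\varphi$ is finite and $\operatorname{epi}\varphi=(C\cap U)+K$. By the triangle inequality, $\varphi$ is Lipschitzian with constant $\varepsilon^{-1}$. Hence (3.1) is the required representation. ∎
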